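\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,cite}

\newcommand*{\diff}{\mathop{}\mathopen{\mathrm{d}}}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\MSE}{\mathsf{MSE}}
\newcommand{\Exp}{\mathsf E}
\newcommand{\expect}[1]{{\Exp}\left[#1\right]}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\h}{\mathsf h}
\newcommand{\C}{\mathsf C}
\newcommand{\CN}{\mathcal{CN}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}

\title{High-SNR Capacity of Wiener Phase Noise Channels with Linear Modulation and Finite Time Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The continuous-time Wiener phase noise channel is considered with an integrate-and-dump receiver that takes $L$ samples per symbol. The transmitter has the same time resolution, and may use any complex linear modulation under an average power constraint. If $L$ grows at least as a fixed positive power of the signal-to-noise ratio (SNR), the capacity at high SNR is shown to equal $\ln(L^3\ln(1+\SNR/L^3))$ within an additive constant. For $L=\lceil\SNR^\alpha\rceil$ the pre-log is thus $\min\{3\alpha,1\}$, while the lower bound of Barletta and Kramer, obtained with rectangular pulses, is $\min\{2\alpha,(1+\alpha)/2,3/4\}$. The loss caused by phase noise tends to exactly one bit per symbol for $1/3<\alpha<1/2$, and to zero for $\alpha>1/2$.
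\end{abstract}

\section{Introduction}

The phase of a free-running oscillator drifts at random, and a Wiener process is the standard description of this drift. A receive filter converts part of the drift into amplitude fading~\cite{FV}, so that both coordinates of a complex symbol are disturbed. Shorter filters, sampled several times per symbol, reduce the damage.

Let $P$ be the SNR and let the receiver take $L=\lceil P^\alpha\rceil$ samples per symbol. Building on the work of Ghozlan and Kramer collected in~\cite{GK}, Barletta and Kramer~\cite{BK} proved that rectangular pulses achieve the pre-log
\begin{equation}\label{eq:old}
 \min\{2\alpha,\ (1+\alpha)/2,\ 3/4\},\qquad 0<\alpha<1.
\end{equation}
For rectangular pulses and a simplified model without fading, Barletta and Rini~\cite{BR17,BR20} showed that the pre-log saturates at $3/4$. They asked whether a different waveform can do better~\cite[Sec.~V]{BR17}. Waveform design for multi-sample receivers is also the subject of~\cite{NB}, and a cosine-squared pulse is evaluated numerically in~\cite{GK}.

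This paper keeps the channel, the receiver, the symbol rate, and the power constraint of~\cite{BK}, and optimizes over all linear modulations that have the time resolution of the receiver. The fading is treated exactly. We raise~\eqref{eq:old} to $\min\{3\alpha,1\}$ and prove that no modulation in this class does better. More precisely, we find the capacity within a constant for every $\alpha>0$, and within a vanishing term for every $\alpha>1/3$ other than $1/2$. The results are collected in Theorem~\ref{th:main}.

The lower bounds use two known ideas. One is to send a phase reference together with the data~\cite{AH}. The other is to let pulses overlap, so that phase differences can be read from amplitudes; Tasbihi and Kschischang~\cite{TK} proposed this for direct detection. For a band-limited direct-detection channel, Mecozzi and Shtaif~\cite{MS} showed that the loss is at most one bit. Our one-bit loss concerns a different channel and comes with a matching converse.

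\emph{Notation:} The symbols $x^\star$, $x^\dagger$, and $\|x\|$ stand for the conjugate, the conjugate transpose, and the Euclidean norm. For a scalar random variable, $\|X\|_k=(\Exp|X|^k)^{1/k}$. The circularly symmetric Gaussian law is $\CN$, differential entropy is $\h$, and relative entropy is $D(\cdot\|\cdot)$. Rates are in nats per symbol. We write $a\lesssim b$ if $a\le cb$ for a constant $c$. Such constants, and the terms $O(\cdot)$ and $o(\cdot)$, may depend on parameters that are declared fixed. They never depend on the block length or on the modulation matrix.

\section{System model}

The received waveform is
\begin{equation}
 Y(t)=X(t)e^{j\Theta(t)}+W(t),\qquad 0\le t\le M,
\end{equation}
where $W$ is circularly symmetric white Gaussian noise of unit spectral density, and $\Theta(t)=\Theta(0)+\gamma B(t)$ for a standard Wiener process $B$ and a fixed $\gamma>0$. The input, $\Theta(0)$, $B$, and $W$ are independent. The symbol time is $1$.

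\subsection{Finite Time Resolution}

Put $\Delta=1/L$ and $N=ML$. Let $\phi_n$ equal $1/\sqrt\Delta$ on the $n$th sample interval $[(n-1)\Delta,n\Delta)$ and zero elsewhere. As in~\cite{BK}, the input is $X(t)=\sum_{n=1}^N S_n\phi_n(t)$ and the receiver projects onto the $\phi_n$. This gives
\begin{equation}\label{eq:model}
 Y_n=S_nH_n+W_n,\qquad H_n=\frac1\Delta\int_{(n-1)\Delta}^{n\Delta}e^{j\Theta(t)}\diff t,
\end{equation}
with independent and identically distributed (iid) $W_n\sim\CN(0,1)$.

We have $|H_n|\le1$. If $t_0$ lies within $O(\Delta)$ of the $n$th interval, then for every fixed $k$
\begin{equation}\label{eq:moments}
 \big\|H_ne^{-j\Theta(t_0)}-1\big\|_k\lesssim\sqrt\Delta,\qquad \big\|1-|H_n|\big\|_k\lesssim\Delta.
\end{equation}
The first bound follows from $|e^{j\theta}-1|\le|\theta|$. The second follows from $|H_n|\ge\Re\{H_ne^{-j\Theta(t_0)}\}$ and $\cos\theta\ge1-\theta^2/2$.

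\subsection{Linear Modulation}

A linear modulation is a matrix $A\in\mathbb C^{N\times M}$ that maps the symbols $X=(X_1,\ldots,X_M)^T$ to $S=AX$. With $Y=(Y_1,\ldots,Y_N)$, we define the capacity as
\begin{equation}\label{eq:cap}
 \C(P,L)=\limsup_{M\to\infty}\frac1M\sup I(X;Y),
\end{equation}
where the supremum is over all $A$ and all laws of $X$ with $\Exp\|AX\|^2\le MP$. The pulses may overlap, have any duration, and change from symbol to symbol. In~\cite{BK}, $A$ is the matrix that repeats each symbol $L$ times. Our lower bounds also hold with $\liminf$ in~\eqref{eq:cap}.

\section{Lower bounds on capacity}\label{sec:lower}

Fix an integer $K\ge2$. We use the integer shifts of one unit-energy pulse of duration $K$. Such a pulse is the same as a list of row vectors $c_1,\ldots,c_L\in\mathbb C^K$ with $\sum_l\|c_l\|^2=1$: sample $l$ of symbol interval $i$ carries $c_lx$, where
\[
 x=(X_{i-K+1},\ldots,X_i)^T
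\]
and $X_k=0$ for $k\le0$.

The symbols are iid copies of $\sqrt P\bar X$. Here $\bar X$ has a fixed circularly symmetric law with finite entropy and $\Exp|\bar X|^2\le1$, supported on an annulus. Let $\varrho<\infty$ be the ratio of the squared outer and inner radii. By truncating and rescaling a Gaussian, $\h(\bar X)$ can be made arbitrarily close to $\ln(\pi e)$.

Suppose that each $X_k$ with $K\le k\le M-K$ can be estimated from $Y$ and $X_1,\ldots,X_{k-1}$ with mean square error at most $\MSE$. The chain rule and the Gaussian bound on entropy then give
\begin{equation}\label{eq:rate}
 \C(P,L)\ge\ln\frac{P}{\MSE}+\h(\bar X)-\ln(\pi e).
\end{equation}
For $m=1,\ldots,K-1$ there is one symbol interval in which $X_k=x_{m+1}$. In that interval $x_1,\ldots,x_m$ are known, and we set
\[
 p=(x_1,\ldots,x_m,0,\ldots,0)^T.
\]
We form one estimate from each of these intervals and average the $K-1$ estimates. This will produce the factor
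\begin{equation}
 \theta_K=\frac{K}{(K-1)^2}\sum_{m=1}^{K-1}\Big(1+\frac\varrho m\Big),
\end{equation}
which tends to $1$ as $K\to\infty$.

We may replace $L$ by any $L'\le L$. To do so, hold the pulse constant on $L'$ consecutive groups of $\lfloor L/L'\rfloor$ samples, leave the other samples empty, and take the normalized sum of each group at the receiver. The result is~\eqref{eq:model} with $L'$ samples per symbol, whose intervals have a common length of at most $1/L'$. The arguments of this section use only this upper bound on the length.

\subsection{Coherent Detection}\label{sec:coh}

Fix $0<\beta\le1$. Split the first $KR$ samples of a symbol interval into $R=\lfloor L/(2K)\rfloor$ frames of $K$ consecutive samples. Sample $i$ of every frame carries $bx_i$, where $b^2=\beta/(KR)$. This part of the pulse has energy $\beta$.

Number the samples of one frame from $1$ to $K$. For $i>m$ the receiver computes
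\begin{align}
 T_i&=\frac{Y_i}{b^2\|p\|^2}\Big(\sum_{n\le m}x_n^\star Y_n\Big)^\star\nonumber\\
 &=\Big(x_iH_i+\frac{W_i}b\Big)\Big(\bar H+\frac{\bar W}{b\|p\|}\Big)^\star,
\end{align}
where $\bar H=\sum_{n\le m}|x_n|^2H_n/\|p\|^2$, and $\bar W\sim\CN(0,1)$ is independent of $W_i$.

Condition on the symbols. Rotating a frame by minus the phase at its start changes neither $T_i$ nor the law of the additive noise. The rotated gains depend only on the increments of $\Theta$ within the frame. Different frames therefore give independent statistics.

The number $\mu_i=\expect{H_i\bar H^\star}$ is a known function of $p$, and $\mu_i=1+O(\sqrt\Delta)$ by~\eqref{eq:moments}. Moreover,
\begin{align}
 T_i-\mu_ix_i&=x_i(H_i\bar H^\star-\mu_i)+\frac{W_i\bar H^\star}b\nonumber\\
 &\quad+\frac{x_iH_i\bar W^\star}{b\|p\|}+\frac{W_i\bar W^\star}{b^2\|p\|}\label{eq:four}
\end{align}
is a sum of four uncorrelated zero-mean terms. Let $\tilde x_i$ be the average of $T_i/\mu_i$ over the $R$ frames. It is unbiased, and since $|x_i|^2/\|p\|^2\le\varrho/m$,
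\begin{align}
 \Exp|\tilde x_i-x_i|^2&\le(1+o(1))\frac K\beta\Big(1+\frac\varrho m\Big)\nonumber\\
 &\quad+O\big(P/L^2+L/P\big).\label{eq:var}
\end{align}
The norm $\|\cdot\|_4$ of~\eqref{eq:four} is $O(\sqrt{P\Delta}+\sqrt L+L/\sqrt P)$. Averaging $R$ iid centered terms multiplies this norm by $O(R^{-1/2})$, so
\begin{equation}\label{eq:fourth}
 \Exp|\tilde x_i-x_i|^4\lesssim P^2\Delta^4\qquad\text{if }L^2\le P.
\end{equation}

Now let $P\to\infty$ and $L^2/P\to\infty$. Reduce $L$ to $\lfloor P^{3/4}\rfloor$ if it is larger, and take $\beta=1$. The last term of~\eqref{eq:var} vanishes. Given the symbols, the $K-1$ estimates of $X_k$ are independent and unbiased, so $\MSE\le\theta_K+o(1)$. Insert this in~\eqref{eq:rate}, then let $K\to\infty$, and finally let $\h(\bar X)\to\ln(\pi e)$. We obtain
\begin{equation}\label{eq:low_c}
 \C(P,L)\ge\ln P-o(1)\qquad\text{if }L^2/P\to\infty.
\end{equation}

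\subsection{Amplitude Detection}\label{sec:amp}

For smaller $L$ the term $P/L^2$ dominates~\eqref{eq:var}. By~\eqref{eq:moments}, amplitudes are disturbed much less than phases, so we correct $\tilde x$ with amplitude measurements. The correction is a one-step estimator in the sense of~\cite[Sec.~5.7]{vdV}.

Fix $0<\varepsilon\le1/3$ and $0<\beta<1/2$, and let $P\to\infty$ with
\begin{equation}\label{eq:range}
 P^\varepsilon\le L\le P^{2/5}.
\end{equation}
Keep the frames of Sec.~\ref{sec:coh}. For the next $L_1=\lfloor L/2\rfloor$ samples, draw the $c_l$ independently and uniformly from the sphere $\|c_l\|^2=(1-\beta)/L_1$. Sums over $l$ below run over these samples. We bound the error averaged over this random pulse. The error does not depend on $k$, so some deterministic pulse satisfies the same bound.

Put $\tilde x_i=x_i$ for $i\le m$. For $i>m$, project $\tilde x_i$ onto the smallest disc containing the symbol annulus, which cannot increase its error. Then $P\lesssim\|\tilde x\|^2\lesssim P$. The error $x-\tilde x$ lies in the space $\mathcal V$ of vectors whose first $m$ entries vanish. Define
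\[
 s_l=c_l\tilde x,\quad u_l=\frac{s_l}{|s_l|},\quad t_l=\frac{|s_l|^2}{\|c_l\|^2\|\tilde x\|^2},
\]
and the real linear forms $f_l(v)=\Re\{u_l^\star c_lv\}$.

After rotating the noise by the phase of $H_l^\star$, we have $|Y_l|=|s_l+z_l|$ with
\[
 z_l=s_l(|H_l|-1)+c_l(x-\tilde x)|H_l|+W_l.
\]
The pairs $(|H_l|,W_l)$ are iid over all these samples in all symbol intervals. They are independent of the collection $\mathcal F$ formed by the symbols, the pulse, and all frame statistics, because they involve disjoint increments of $\Theta$. The elementary inequality
\[
 0\le|s_l+z_l|-|s_l|-\Re\{u_l^\star z_l\}\le|z_l|^2/(2|s_l|)
\]
gives
\begin{equation}\label{eq:lin}
 |Y_l|-|s_l|\Exp|H_l|=f_l(x-\tilde x)+\xi_l+\rho_l,
\end{equation}
where
\begin{align*}
 \xi_l&=|s_l|(|H_l|-\Exp|H_l|)+\Re\{u_l^\star W_l\},\\
 |\rho_l|&\le(1-|H_l|)\,|c_l(x-\tilde x)|+|z_l|^2/(2|s_l|).
\end{align*}
Given $\mathcal F$, the $\xi_l$ are independent and have zero mean. By~\eqref{eq:moments} their variances are at most $(1+\kappa t_l)/2$, where $\kappa=\kappa_0P\Delta^3$ for a suitable constant $\kappa_0>0$. We therefore use the weights
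\begin{equation}
 \psi_l=\frac{2\cdot1(t_l\ge\eta)}{1+\kappa t_l},\qquad\eta=L^{-1/8}.
\end{equation}

The remainders are negligible under these weights. By~\eqref{eq:moments} and~\eqref{eq:fourth}, we have $\Exp|c_l(x-\tilde x)|^4\lesssim\kappa^2$ and $\Exp|z_l|^4\lesssim(1+\kappa)^2$. Also $\psi_l\le2/(\eta(1+\kappa))$, and $|s_l|^2\gtrsim\eta P\Delta$ whenever $\psi_l>0$. Hence
\begin{align}
 \Exp\sum_l\psi_l\rho_l^2&\lesssim\frac{L}{\eta(1+\kappa)}\Big(\Delta^2\kappa+\frac{(1+\kappa)^2}{\eta P\Delta}\Big)\nonumber\\
 &\lesssim\frac{\Delta+L^2/P}{\eta^2}\lesssim L^{-1/4},\label{eq:rem}
\end{align}
where the last step uses~\eqref{eq:range}.

Let $v_\perp$ be the projection of $v$ onto the complex orthogonal complement of $\tilde x$, and put
\begin{equation}
 \Gamma=\int_\eta^1\frac{(1-t)^{K-1}}{1+\kappa t}\diff t.
\end{equation}
Appendix~\ref{app:Q} shows that, except with probability $o(1/P)$,
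\begin{equation}\label{eq:Q}
 \sum_l\psi_lf_l(v)^2\ge(1-2\beta)\Gamma\|v_\perp\|^2\quad\text{for all }v\in\mathcal V.
\end{equation}
The receiver can check whether~\eqref{eq:Q} holds. If it fails, the estimate is $\tilde x_{m+1}$, which contributes $o(1)$ to the mean square error.

Suppose that~\eqref{eq:Q} holds. Let $q$ be the $(m+1)$th unit vector minus $p\,\tilde x_{m+1}^\star/\|p\|^2$. Then $q^\dagger\tilde x=0$ and $\|q\|^2\le1+\varrho/m$. For $v\in\mathcal V$ we have $v_{m+1}=q^\dagger v=q^\dagger v_\perp$, so
\[
 |v_{m+1}|^2\le\frac{1+\varrho/m}{(1-2\beta)\Gamma}\sum_l\psi_lf_l(v)^2.
\]
Apply the Riesz representation theorem to $\Re\{v_{m+1}\}$ and to $\Im\{v_{m+1}\}$, viewed as functionals of $(\sqrt{\psi_l}f_l(v))_l$. This yields complex coefficients $\lambda_l$, determined by $\tilde x$ and the pulse and zero where $\psi_l=0$, such that $\sum_l\lambda_lf_l(v)=v_{m+1}$ on $\mathcal V$ and
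\begin{equation}\label{eq:lambda}
 \sum_{l:\psi_l>0}\frac{|\lambda_l|^2}{\psi_l}\le\frac{2(1+\varrho/m)}{(1-2\beta)\Gamma}.
\end{equation}
By~\eqref{eq:lin}, the corrected estimate is
\[
 \tilde x_{m+1}+\sum_l\lambda_l\big(|Y_l|-|s_l|\Exp|H_l|\big)=X_k+\sum_l\lambda_l(\xi_l+\rho_l).
\]
Given $\mathcal F$, the sums $\sum_l\lambda_l\xi_l$ for different $m$ are independent and centered, with variances bounded by~\eqref{eq:lambda}. By the Cauchy--Schwarz inequality, \eqref{eq:rem}, and~\eqref{eq:lambda}, each sum $\sum_l\lambda_l\rho_l$ has mean square $o(1/\Gamma)$. Since $\Gamma\le1$, averaging over $m$ gives
\begin{equation}\label{eq:mse}
 \MSE\le(1+o(1))\frac{2\theta_K}{(1-2\beta)K\Gamma}.
\end{equation}

We draw two conclusions, in both cases after reducing $L$ to $\lfloor P^{2/5}\rfloor$ if it is larger. If $L^3/P\to\infty$, then $\kappa\to0$ and $K\Gamma\to1$. Use~\eqref{eq:mse} in~\eqref{eq:rate}, and let $\beta\to0$, $K\to\infty$, and $\h(\bar X)\to\ln(\pi e)$ in this order:
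\begin{equation}\label{eq:low_b}
 \C(P,L)\ge\ln(P/2)-o(1)\qquad\text{if }L^3/P\to\infty.
\end{equation}
For general $L\ge P^\varepsilon$, take $K=2$ and $\beta=1/4$. Appendix~\ref{app:Q} gives $\Gamma\gtrsim\ln(1+\kappa)/\kappa$, and therefore
\begin{equation}\label{eq:low_a}
 \C(P,L)\ge\ln\big(L^3\ln(1+P/L^3)\big)-O(1).
\end{equation}
The reduction of $L$ does not affect~\eqref{eq:low_a}, because $L^3\ln(1+P/L^3)=(1-o(1))P$ uniformly in $L\ge\lfloor P^{2/5}\rfloor$.

\subsection{A Fixed Pulse}\label{sec:fixed}

The pre-log alone can be reached with a pulse that does not depend on $P$. Let $L$ be a multiple of $4$, let $K=2$, and set $c_l=(j^i,1)/\sqrt{2L}$ in quarter $i=0,1,2,3$ of the symbol interval. Let $E_i$ be the sum of $|Y_l|^2$ over quarter $i$ of interval $k$; this is the energy statistic of~\cite{GK,BK}. By the polarization identity,
\[
 \Exp\Big[\sum_{i=0}^3j^iE_i\,\Big|\,X\Big]=\tfrac12\Exp|H_1|^2\,X_kX_{k-1}^\star.
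\]
Given $X$, the $|Y_l|^2$ are independent, with variances
\[
 |S_l|^4\,\Var\big[|H_l|^2\big]+2|S_l|^2\Exp|H_l|^2+1\lesssim P^2\Delta^4+P\Delta+1.
\]
Dividing $\sum_ij^iE_i$ by $\frac12\Exp|H_1|^2X_{k-1}^\star$ gives an estimate of $X_k$ with
\begin{equation}
 \MSE\lesssim P/L^3+1+L/P.
\end{equation}
By~\eqref{eq:rate}, this pulse achieves the pre-log $\min\{3\alpha,1\}$ for $L=4\lceil P^\alpha/4\rceil$ and $0<\alpha\le1$.

\section{Upper bounds on capacity}\label{sec:upper}

The output depends on $X$ only through $S$, which lies in a subspace of dimension at most $M$. We may thus assume $A^\dagger A=I$ and $\Exp\|X\|^2\le MP$. Let $a_n$ be the rows of $A$, and put
\[
 \ell_n=\|a_n\|^2,\qquad\text{so that }\sum_n\ell_n=M.
\]
Samples with $a_n=0$ are pure noise and are skipped below. Revealing $\Theta$ to the receiver and using $|H_n|\le1$ gives
\begin{equation}\label{eq:up_c}
 \C(P,L)\le\ln(1+P).
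\end{equation}

The sharper bounds rely on two published inequalities for a standard Gaussian vector $G$ in $\mathbb R^d$. The Khatri--\v{S}id\'ak inequality~\cite{Khatri,Sidak} states that, for a symmetric convex set $\mathcal K$, a linear form $f$, and $t>0$,
\begin{equation}\label{eq:KS}
 \Pr(G\in\mathcal K,|f(G)|\le t)\ge\Pr(G\in\mathcal K)\Pr(|f(G)|\le t).
\end{equation}
The geometric Brascamp--Lieb inequality~\cite{Ball,Barthe} states that, if $\Pi_n$ are orthogonal projections and $\ell_n>0$ satisfy $\sum_n\ell_n\Pi_n=I$, then for non-negative functions $g_n$
\begin{equation}\label{eq:BL}
 \Exp\prod_ng_n(\Pi_nG)^{\ell_n}\le\prod_n\big(\Exp\,g_n(\Pi_nG)\big)^{\ell_n}.
\end{equation}

\subsection{Loss Due to Fading}\label{sec:fading}

Let $P\ge1$, and let $L\ge8$ exceed a constant that depends on $\gamma$. We give the receiver a perturbed copy $V$ of $X$, so accurate that $Y$ adds only $O(1)$ nats per symbol. The accuracy needed at a sample of value $s$ is set by the weight $w(s)=1/(1+\Delta^2|s|^2)$. Define
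\begin{align*}
 J(x)&=\sum_nw(a_nx)\,a_n^\dagger a_n,\\
 \tau_n(x)&=w(a_nx)\,a_nJ(x)^{-1}a_n^\dagger.
\end{align*}
The $\tau_n(x)$ are the diagonal entries of a projection of rank $M$. They lie in $[0,1]$ and sum to $M$.

Given $X=x$, let $V=x+Z$. Here $Z$ has the law $\CN(0,J(x)^{-1})$ conditioned on the event that the real and imaginary parts of all $\sqrt{w(a_nx)}\,a_nZ$ lie in $[-1,1]$. Before conditioning, each part has variance $\tau_n/2$, so it lies in $[-1,1]$ with probability at least $1-\tau_n/2\ge2^{-\tau_n}$. By~\eqref{eq:KS} the event has probability at least $4^{-M}$, and hence
\begin{equation}\label{eq:dens}
 p_{V|X}(v|x)\le(4/\pi)^M\det J(x).
\end{equation}
Again by~\eqref{eq:KS}, conditioning makes the modulus of each part stochastically smaller. Thus
\begin{equation}\label{eq:Zmom}
\begin{aligned}
 \expect{w(S_n)|a_nZ|^2\,\middle|\,X}&\le\tau_n(X),\\
 \expect{w(S_n)^2|a_nZ|^4\,\middle|\,X}&\le3\tau_n(X)^2.
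\end{aligned}
\end{equation}
We always have $w(S_n)|a_nZ|^2\le2$, and $w^{-1/2}$ is $\Delta$-Lipschitz. It follows that $w(a_nV)/w(S_n)\in[1/2,2]$ for all $n$, and so
\begin{equation}\label{eq:compare}
 \det J(V)\ge2^{-M}\det J(X),\qquad\tau_n(V)\ge\tau_n(X)/4.
\end{equation}

We bound $I(X;V)$ by duality~\cite{LM}, with the Jeffreys-type auxiliary density
\[
 q_V(v)=\det J(v)\,e^{-\|v\|^2/P}/\mathcal Z.
\]
By the Cauchy--Binet formula, the normalizing constant is
\[
 \mathcal Z=\sum_{|\mathcal B|=M}|\det A_{\mathcal B}|^2\int e^{-\|v\|^2/P}\prod_{n\in\mathcal B}w(a_nv)\diff v,
\]
where $A_{\mathcal B}$ consists of the rows indexed by $\mathcal B$. In each nonzero term, a unitary change of variables makes $A_{\mathcal B}$ lower triangular, with diagonal entries $d_n$ satisfying $|d_n|^2\le\ell_n$. Integrate the coordinates from last to first. Each step has the following form, for some offset $s$:
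\begin{align*}
 \int_{\mathbb C}|d_n|^2w(s+d_ny)e^{-|y|^2/P}\diff y
 &\stackrel{(a)}{\le}\pi\int_0^\infty\frac{e^{-u/(P\ell_n)}}{1+\Delta^2u}\diff u\\
 &\stackrel{(b)}{\le}\pi L^2\ln(1+P\ell_n/L^2).
\end{align*}
Step $(a)$ holds because two radially decreasing functions overlap most when they are concentric. Step $(b)$ is integration by parts followed by Jensen's inequality. Using $M!\ge(M/e)^M$ and concavity, we get
\begin{align}
 \mathcal Z&\le\frac1{M!}\Big(\sum_{n=1}^N\pi L^2\ln(1+P\ell_n/L^2)\Big)^M\nonumber\\
 &\le\big(\pi eL^3\ln(1+P/L^3)\big)^M.\label{eq:norm}
\end{align}
Given $X$, the vector $Z$ has zero mean. By~\eqref{eq:Zmom}, $\Exp\|Z\|^2\le M+\Delta^2MP$, so $\Exp\|V\|^2\le3MP$. Combining~\eqref{eq:dens}, \eqref{eq:compare}, and~\eqref{eq:norm} yields
\begin{align}
 I(X;V)&\le\expect{\ln\frac{p_{V|X}(V|X)}{q_V(V)}}\nonumber\\
 &\le M\ln\big(8e^4L^3\ln(1+P/L^3)\big).\label{eq:IXV}
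\end{align}

It remains to bound what $Y$ adds to $V$. Appendix~\ref{app:split} shows that the gains can be realized as
\begin{equation}\label{eq:split}
 H_n=m_n+r_nU_n,\qquad\expect{r_n^{-4}}\lesssim\Delta^{-4},
\end{equation}
with $|m_n|\le1$ and $0<r_n\le1$. The $U_n$ are iid, are independent of $\Omega=(m_n,r_n)_{n\le N}$, and have the density
\begin{equation}
 p_U(u)=\frac3\pi(1-|u|^2)^2\,1(|u|\le1).
\end{equation}
All these variables are independent of $(X,V)$ and of the additive noise. In particular, the outputs are independent given $(X,V,\Omega)$.

For the $n$th output we take the auxiliary law of $a_nV(m_n+r_nU')+W_n$. Here $U'$ is drawn from $\CN(0,1)$ with probability $\delta_n=\tau_n(V)/2$, and from $p_U$ otherwise. Appendix~\ref{app:div} bounds the resulting relative entropy by a constant times $\delta_n+y_n^2/\delta_n$, where
\[
 y_n=w(S_n)|a_nZ|^2(1+\Delta^2/r_n^2).
\]
By~\eqref{eq:Zmom} and~\eqref{eq:split}, $\expect{y_n^2|X}\lesssim\tau_n(X)^2$. By~\eqref{eq:compare}, $\delta_n\ge\tau_n(X)/8$. Hence
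\[
 I(X;Y|V,\Omega)\lesssim\sum_n\expect{\tau_n(V)+\tau_n(X)}=2M.
\]
Since $I(X;Y)\le I(X;V)+I(X;Y|V,\Omega)$, we conclude from~\eqref{eq:IXV} that
\begin{equation}\label{eq:up_a}
 \C(P,L)\le\ln\big(L^3\ln(1+P/L^3)\big)+O(1).
\end{equation}

\subsection{Loss of One Quadrature}

Let $L\to\infty$ and $L^2/P\to0$. We show that phase noise hides one real dimension of every sample that is not unusually weak, and that the transmitter gains nothing by making many samples weak.

Fix $b>0$, $\nu>0$, and $0<\delta<1$. In this subsection $V=X+Z$, where $Z\sim\CN(0,2b^2I)$ is independent of $X$. Call sample $n$ \emph{weak} if $|a_nV|^2<\sqrt P$. Put $\sigma_n=0$ for weak samples and $\sigma_n=\nu/|a_nV|$ otherwise. For large $P$,
\begin{equation}\label{eq:sigma}
 \sigma_n^2\le\nu^2/\sqrt P\le\gamma^2\Delta/4.
\end{equation}

Let $g_n$ be the symmetric tent function of height one on the $n$th sample interval. The midpoint construction of the Wiener process gives $\Theta=\Theta_0+\sum_n\xi_ng_n$, where the $\xi_n$ are iid $\mathcal N(0,\gamma^2\Delta/4)$ and independent of the process $\Theta_0$. Given $(X,V)$, generate $\xi_n=\xi_n'+\sigma_n\zeta_n$ from independent variables $\zeta_n\sim\mathcal N(0,1)$ and $\xi_n'\sim\mathcal N(0,\gamma^2\Delta/4-\sigma_n^2)$. Then $\Theta$ has the correct law and is independent of $(X,V)$. We reveal
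\[
 \Omega=(V,\Theta'),\qquad\Theta'=\Theta_0+\sum_n\xi_n'g_n.
\]
Note that $I(X;\Omega)=I(X;V)$, and that the $\zeta_n$ are independent of $(X,\Omega)$.

Let $H_n'$ and $H_n''$ be the averages of $e^{j\Theta'}$ and of $g_ne^{j\Theta'}$ over the $n$th interval. Splitting the additive noise into two independent parts gives $Y=Y'+Y''$, with
\begin{align*}
 Y_n'&=S_nH_n'+j\sigma_n\zeta_n(a_nV)H_n''+\sqrt{1-\delta}\,W_n',\\
 Y_n''&=E_n+\sqrt\delta\,W_n'',\\
 E_n&=a_nV(H_n-H_n'-j\sigma_n\zeta_nH_n'')-a_nZ(H_n-H_n').
\end{align*}
Taylor's theorem gives $|E_n|\le\nu\sigma_n\zeta_n^2/2+\sigma_n|\zeta_n||a_nZ|$. By~\eqref{eq:sigma}, $\sum_n\Exp|E_n|^2\lesssim ML/\sqrt P$, and therefore
\begin{align}
 I(X;Y''|\Omega,Y')&\le\h(Y'')-\h(\sqrt\delta\,W'')\nonumber\\
 &\le\frac1\delta\sum_n\Exp|E_n|^2=M\,o(1).\label{eq:small}
\end{align}

Given $\Omega$, the channel from $X\in\mathbb R^{2M}$ to $Y'$ is linear with Gaussian noise. The real noise covariance of sample $n$ has the eigenvalues $(1-\delta)/2$ and $(1-\delta)/2+\sigma_n^2|a_nV|^2|H_n''|^2$. The Fisher information matrix $\mathbf J$ of this channel thus satisfies
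\[
 \tr\mathbf J\le\frac2{1-\delta}\sum_n\ell_n(1+\omega_n),
\]
where $\omega_n=1$ for weak samples and $\omega_n=1/(1+2\nu^2|H_n''|^2)$ otherwise. Let $\Sigma$ be the real covariance matrix of $X$ given $\Omega$, so that $\Exp\tr\Sigma\le\Exp\|Z\|^2=2b^2M$. Then
\begin{align}
 I(X;Y'|\Omega)&\le\tfrac12\Exp\ln\det(I+\mathbf J\Sigma)\nonumber\\
 &\stackrel{(a)}{\le}\tfrac12\Exp\ln\big(\det(I+b\mathbf J)\det(I+\Sigma/b)\big)\nonumber\\
 &\stackrel{(b)}{\le}M\ln\frac{(1+b)^2}{1-\delta}+\Exp\sum_n\ell_n\omega_n.\label{eq:gauss}
\end{align}
Step $(a)$ holds because, for positive semidefinite $F$ and $G$,
\begin{align*}
 \det(I+FG)&\le\det(I+F(I+G))\\
 &=\det\big((I+G)^{-1}+F\big)\det(I+G)\\
 &\le\det(I+F)\det(I+G).
\end{align*}
Step $(b)$ uses the inequality of arithmetic and geometric means, Jensen's inequality, and $\ln(1+x)\le x$.

Given $V$, an increment of $\Theta'$ within a sample interval has variance at most $\gamma^2\Delta$. The average of $g_n$ is $1/2$, so Chebyshev's inequality gives $\Pr(|H_n''|<1/4\,|\,V)\le4\gamma^2\Delta$. Let $\Lambda(V)$ be the sum of $\ell_n$ over the weak samples. We have
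\begin{equation}\label{eq:omega}
 \Exp\sum_n\ell_n\omega_n\le\Exp\Lambda(V)+M\big(8/\nu^2+4\gamma^2\Delta\big).
\end{equation}

We now trade $\Exp\Lambda(V)$ against the entropy of $V$, following the duality between Brascamp--Lieb and entropy inequalities~\cite{CC}. Let $G\sim\CN(0,(P+2b^2)I)$. The power constraint and the variational formula for relative entropy give, respectively,
\begin{align*}
 I(X;V)&\le M\ln\big(1+P/(2b^2)\big)-D(p_V\|p_G),\\
 \Exp\Lambda(V)&\le D(p_V\|p_G)+\ln\Exp e^{\Lambda(G)}.
\end{align*}
The projections $\Pi_n=a_n^\dagger a_n/\ell_n$ satisfy $\sum_n\ell_n\Pi_n=I$, and $\Pr(|a_nG|^2<\sqrt P)\le1/(\ell_n\sqrt P)$. By~\eqref{eq:BL},
\[
 \ln\Exp e^{\Lambda(G)}\le\sum_n\ell_n\ln\Big(1+\frac{e-1}{\ell_n\sqrt P}\Big)\le\frac{2ML}{\sqrt P}.
\]
Consequently,
\begin{equation}\label{eq:trade}
 I(X;V)+\Exp\Lambda(V)\le M\ln\Big(1+\frac P{2b^2}\Big)+M\,o(1).
\end{equation}

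Apply the chain rule to $I(X;Y)\le I(X;\Omega,Y',Y'')$ and use~\eqref{eq:small}--\eqref{eq:trade}:
\[
 \C(P,L)\le\ln\frac P2+\ln\frac{(1+1/b)^2}{1-\delta}+\frac8{\nu^2}+o(1).
\]
Letting $b\to\infty$, $\nu\to\infty$, and $\delta\to0$ gives
\begin{equation}\label{eq:up_b}
 \C(P,L)\le\ln(P/2)+o(1)
\end{equation}
whenever $L\to\infty$ and $L^2/P\to0$.

\section{Discussion}

The bounds match in pairs: \eqref{eq:low_a} with~\eqref{eq:up_a}, \eqref{eq:low_b} with~\eqref{eq:up_b}, and~\eqref{eq:low_c} with~\eqref{eq:up_c}. This proves the following.

\begin{theorem}\label{th:main}
Fix $\gamma>0$, and let $\C(P,L)$ be the capacity~\eqref{eq:cap} over all linear modulations with time resolution $1/L$.
\begin{itemize}
\item[(a)] For every $\varepsilon>0$ there are $c$ and $P_0$, depending only on $\gamma$ and $\varepsilon$, such that for all $P\ge P_0$ and $L\ge P^\varepsilon$
\[
 \Big|\C(P,L)-\ln\big(L^3\ln(1+P/L^3)\big)\Big|\le c.
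\]
\item[(b)] If $P\to\infty$, $L^3/P\to\infty$, and $L^2/P\to0$, then
\[
 \C(P,L)=\ln(1+P)-\ln2+o(1).
\]
\item[(c)] If $P\to\infty$ and $L^2/P\to\infty$, then
\[
 \C(P,L)=\ln(1+P)-o(1).
\]
\end{itemize}
\end{theorem}

For $L=\lceil P^\alpha\rceil$ the theorem gives
\begin{equation}
 \C(P,L)=\begin{cases}
 3\alpha\ln P+\ln\ln P+O(1)&0<\alpha<\frac13\\
 \ln P-\ln2+o(1)&\frac13<\alpha<\frac12\\
 \ln P+o(1)&\alpha>\frac12,
 \end{cases}
\end{equation}
and $\C(P,L)=\ln P+O(1)$ at $\alpha=1/3$ and $\alpha=1/2$. The pre-log $\min\{3\alpha,1\}$ is strictly larger than~\eqref{eq:old} throughout $0<\alpha<1$.

The two thresholds reflect the two bounds in~\eqref{eq:moments}. After averaging over $L$ samples, the relative error variance is of order $L^{-3}$ for amplitudes and $L^{-2}$ for phases. Each quadrature becomes fully usable when its error variance falls below $1/P$. The term $\ln\ln P$ comes from samples in which overlapping pulses nearly cancel, since these samples suffer little fading.

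The gain over~\eqref{eq:old} comes from the choice of pulse; we claim no larger rate for rectangular pulses. All lower bounds use iid symbols and the shifts of a single pulse. Its duration is two symbols in (a), and grows as the gap is made to vanish in (b) and (c). These pulses vary on a time scale that shrinks with $P$, so their bandwidth grows, although they still span at most one complex dimension per symbol time. Sec.~\ref{sec:fixed} shows that this spreading is not needed for the pre-log. The upper bounds~\eqref{eq:up_a} and~\eqref{eq:up_b} do not cover inputs that vary within a sample interval.

\section{Conclusions}

We have determined the high-SNR capacity of Wiener phase noise channels within a constant, for linear modulation at the time resolution of an integrate-and-dump receiver whose oversampling factor grows at least as a power of the SNR. The full pre-log is reached with $\SNR^{1/3}$ samples per symbol. Strictly between the orders $\SNR^{1/3}$ and $\SNR^{1/2}$ the asymptotic loss is one bit, and above the order $\SNR^{1/2}$ it is zero. The additive constants for $\alpha\le1/3$ and $\alpha=1/2$ remain open.

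\appendices

\section{Lower bounds to $\sum_l\psi_lf_l(v)^2$ and $\Gamma$}\label{app:Q}

Condition on $\tilde x$, which is independent of the random vectors $c_l$. The variable $t_l$ has density $(K-1)(1-t)^{K-2}$ on $[0,1]$. Given $s_l$, the variable $c_lv_\perp$ is circularly symmetric with second moment $\|c_l\|^2(1-t_l)\|v_\perp\|^2/(K-1)$. Half of this is the conditional variance of $f_l(v)$. Multiplying by $\psi_l$, integrating, and summing over $l$ gives
\begin{equation}\label{eq:meanQ}
 \Exp\Big[\sum_l\psi_lf_l(v)^2\,\Big|\,\tilde x\Big]\ge(1-\beta)\Gamma\|v_\perp\|^2.
\end{equation}

For $v\in\mathcal V$ we have $|\tilde x^\dagger v|^2\le(\|\tilde x\|^2-\|p\|^2)\|v\|^2$, and hence $\|v_\perp\|^2\ge\|v\|^2/(K\varrho)$. Also $\Gamma\gtrsim1/(1+\kappa)$. Write the quadratic form in~\eqref{eq:Q} as a matrix in a real orthonormal basis of $\mathcal V$. By~\eqref{eq:meanQ}, the bound~\eqref{eq:Q} holds if every entry is within $c/(1+\kappa)$ of its mean, for a small constant $c>0$.

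There are at most $4K^2$ entries, and each is an average of $L_1$ iid variables bounded by $2/(\eta(1+\kappa))$. By Hoeffding's inequality, \eqref{eq:Q} fails with probability at most $8K^2\exp(-c'L\eta^2)$ for a constant $c'>0$. This is $o(1/P)$, because $L\eta^2=L^{3/4}\ge P^{3\varepsilon/4}$.

Now let $K=2$ and $\eta\le1/4$, so that
\[
 2\Gamma\ge\int_\eta^{1/2}\frac{\diff t}{1+\kappa t}.
\]
If $\kappa\eta\le1$, the integral of $1/(1+\kappa t)$ over $[0,\eta]$ is at most three times its integral over $[\eta,2\eta]$. Hence $\Gamma\ge\ln(1+\kappa/2)/(8\kappa)$. If $\kappa\eta>1$, then $\Gamma\ge\ln(1/(2\eta))/(4\kappa)$, and $\ln(1/(2\eta))\gtrsim\ln P\gtrsim\ln(1+\kappa)$ by~\eqref{eq:range}. In both cases $\Gamma\gtrsim\ln(1+\kappa)/\kappa$.

\section{A decomposition of $H_n$}\label{app:split}

We prove~\eqref{eq:split} by splitting a smooth component off the law of the fading, as in Nummelin's technique for Markov chains~\cite{Num}.

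First consider $F=\int_0^1e^{j\sigma B(t)}\diff t$ for small $\sigma>0$. For $i=1,2$ put
\[
 f_i(t)=\frac{\sqrt2\sin(i\pi t)}{i\pi},\qquad\xi_i=\int_0^1f_i'\diff B.
\]
The vector $\xi=(\xi_1,\xi_2)$ is standard Gaussian and independent of $B_0=B-\xi_1f_1-\xi_2f_2$, and $B_0(1)=B(1)$. For fixed $B_0$ define
\begin{equation}\label{eq:Psi}
 \Psi(\xi)=\Big(\frac{1-\Re\{F\}}{\sigma^2},\ \frac{\Im\{F\}}\sigma\Big).
\end{equation}
As $\sigma\to0$ and $\sup|B_0|\to0$, this map and its first derivatives converge uniformly on compact sets to those of
\[
 \Psi_0(\xi)=\Big(\frac{\xi_1^2}{2\pi^2}+\frac{\xi_2^2}{8\pi^2},\ \frac{2\sqrt2\,\xi_1}{\pi^2}\Big).
\]
The Jacobian of $\Psi_0$ is nonsingular at $(0,1)$. The inverse function theorem therefore gives absolute constants $a,\sigma_0\in(0,1)$ with the following property. If $\sigma\le\sigma_0$ and $\sup|B_0|\le\sigma_0$, then $\Psi$ maps a fixed disc around $(0,1)$ diffeomorphically, with bounded Jacobian, onto a set containing the disc $\mathcal D$ of radius $2a$ around $\Psi_0(0,1)$. For such $B_0$, the law of $\Psi(\xi)$ dominates an absolute positive multiple of Lebesgue measure on $\mathcal D$. The event $\sup|B_0|\le\sigma_0$ has positive probability, because integration by parts gives $\sup|B_0|\lesssim\sup|B|$.

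Let $m^\circ$ be a complex variable whose coordinates~\eqref{eq:Psi} are uniform on the disc of radius $a$ concentric with $\mathcal D$. Let $U\sim p_U$ be independent of it. Adding $a\sigma^2U$ moves these coordinates by at most $a$. The coordinates of $m^\circ+a\sigma^2U$ thus lie in $\mathcal D$, and their density is at most $1/(\pi a^2)$.

It follows that the law of $(B(1),F)$ dominates $p_0$ times a product law, where $p_0\in(0,1)$ is an absolute constant. The first factor is the law of $B(1)$ given $\sup|B_0|\le\sigma_0$, and the second is the law of $m^\circ+a\sigma^2U$. For every $\sigma\le\sigma_0$ we can therefore realize the pair $(B(1),F)$ with
\begin{equation}\label{eq:onepiece}
 F=m+\chi a\sigma^2U.
\end{equation}
Here $\chi$ is Bernoulli with parameter $p_0$, and $U\sim p_U$ is independent of $(B(1),m,\chi)$. When $\chi=0$, the pair $(B(1),m)$ is drawn from the residual law.

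Now let $\gamma^2\Delta\le\sigma_0^2$. Cut every sample interval into pieces of lengths $l_i\Delta$, where $l_i=1/(i(i+1))$ for $i\ge1$. Then
\[
 H_n=\sum_{i\ge1}l_ie^{j\Theta_{n,i}}F_{n,i},
\]
where $\Theta_{n,i}$ is the phase at the start of a piece and $F_{n,i}$ has the law of $F$ with $\sigma^2=\gamma^2l_i\Delta$. The pairs formed by the phase increment of a piece and its $F_{n,i}$ are independent. We realize each of them as in~\eqref{eq:onepiece}.

Let $i_n$ be the first $i$ with $\chi_{n,i}=1$, and put
\[
 r_n=a\gamma^2\Delta\,l_{i_n}^2,\qquad U_n=e^{j\Theta_{n,i_n}}U_{n,i_n},
\]
and $m_n=H_n-r_nU_n$. Condition on $\Theta(0)$, on the phase increments of all pieces, on all $m_{n,i}$ and $\chi_{n,i}$, and on all $U_{n,i}$ with $i\ne i_n$. This fixes every $m_n$ and $r_n$. The $U_n$ remain iid with density $p_U$, by circular symmetry. Since $m_n$ is the conditional mean of $H_n$, we have $|m_n|\le1$. Finally, $i_n$ is geometric with parameter $p_0$, so $\Exp[l_{i_n}^{-8}]$ is a finite absolute constant. This proves~\eqref{eq:split}.

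\section{An upper bound to the relative entropy}\label{app:div}

Let $L\ge8$, $|m|\le1$, $0<r\le1$, $0<\delta\le1/2$, and $w(s)|s-s'|^2\le2$. Let $U\sim p_U$, and let $U'$ have the density $q=(1-\delta)p_U+\delta p_W$, where $p_W$ is the density of $\CN(0,1)$. Let $W\sim\CN(0,1)$ be independent of both. Write $D$ for the relative entropy of the law of $s(m+rU)+W$ with respect to that of $s'(m+rU')+W$. We show that
\begin{equation}\label{eq:div}
 D\lesssim\delta+y^2/\delta,\qquad y=w(s)|s-s'|^2(1+\Delta^2/r^2),
\end{equation}
with an absolute constant. Since $2y\le\delta+y^2/\delta$, an extra term $O(y)$ is harmless.

If $|s|\le L$, then $w(s)\ge1/2$. Adjoin $U$ and $U'$ to the two variables and use the chain rule:
\[
 D\le D(p_U\|q)+|s-s'|^2\,\Exp|m+rU|^2\le2\delta+8y.
\]

If $|s|>L$, then
\[
 |s-s'|^2/|s|^2\le2\Delta^2w(s)|s-s'|^2\le1/16.
\]
Put $\lambda=s/s'$ and $z=|\lambda-1|/r$. Then $|\lambda-1|\le\min\{1/3,z\}$ and $z^2\le4y$. Removing $W$ and applying an affine map gives $D\le D(p\|q)$, where $p$ is the density of $\lambda U+(\lambda-1)m/r$. This density is bounded by an absolute constant and vanishes for $|u|>4/3+z$.

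For $z>1$ we use $q\ge\delta p_W$ on the support of $p$, and get
\[
 D(p\|q)\lesssim\ln(1/\delta)+z^2\lesssim z^4/\delta.
\]
For $z\le1$, both $p$ and $p_U$ vanish outside the disc $|u|\le3$. The function $\sqrt{p_U}$ is Lipschitz, so $|\sqrt p-\sqrt{p_U}|\lesssim z$, and hence $(p-p_U)^2\lesssim z^2(p_U+z^2)$. On the disc we have $q\ge p_U/2$ and $q\gtrsim\delta$. Therefore
\begin{align*}
 D(p\|q)&\le\int\frac{(p-q)^2}q\\
 &\le2\int\frac{(p-p_U)^2}q+2\delta^2\int\frac{p_U^2+p_W^2}q\\
 &\lesssim z^2+z^4/\delta+\delta,
\end{align*}
where the last integral is at most $2+1/\delta$. As $z^2\le4y$, the bound~\eqref{eq:div} holds in every case.

\end{document}
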